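# Gaussian Differential Privacy with Few Shuffled Bits: Sharp Bounds for Boolean Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Boolean sums under μ-Gaussian differential privacy when $n$ users independently apply a common randomizer and each sends exactly $r$ one-bit messages to a shuffler. The protocols analyzed by Chen and Long have this form. For fixed $r$ and $\mu$, we show that their mean squared error is $\Omega(\log^2 n)$, and we determine how far any protocol of this form can improve on them. With two bits, the optimal error is $(1+o(1))\log^2 n/(8\mu^2)$. With three or more bits, it stays bounded. For fixed $r\ge3$, letting $n\to\infty$ and then $\mu\to0$, it equals

$$\frac1{\mu^2}+\frac1{3(r-2)^2}+o(1).$$

For three bits and every sufficiently small fixed $\mu$, the limiting optimal error is exactly the solution $v$ of $e^{-v}I_0(v)=2\Phi(\mu/2)-1$. The lower bounds allow biased and nonlinear analyzers.

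## 1 Introduction

The accuracy of a private computation depends on whom the users trust. The shuffled model (Bittau et al., 2017; Cheu et al., 2019) asks them to trust only a device that permutes their messages. When every message is one bit, the analyzer learns just the number of ones.

Gaussian differential privacy (GDP; Dong et al., 2019) requires neighboring datasets to be as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, at every significance level. A trusted curator can release a Boolean sum under μ-GDP with mean squared error $1/\mu^2$ by adding Gaussian noise.

Chen & Long (2021) proposed a GDP analysis of two protocols of Cheu et al. (2019): randomized response on one bit, and randomized response on an $r$-bit unary encoding. Their Corollaries 3.2 and 3.3 do not yield a finite parameter. In their notation, the trade-off bound vanishes at $\alpha=F_\lambda(n-1)<1$, so $\mu_\lambda^*=\infty$. This leaves open what accuracy $r$ shuffled bits permit under GDP.

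The closest lower bounds concern other privacy definitions. Under pure DP, constant error requires $\Omega(\sqrt{\log n})$ bits per user (Ghazi et al., 2020a). Under $(\epsilon,\delta)$-DP with constant $\epsilon$ and polynomially small $\delta$, Ghazi et al. (2020b) prove squared error $\Omega(\log n)$ for single-message protocols and for nonnegative infinitely divisible noise. They also obtain near-central error with a random number of messages. Shvets (2026) characterizes the single-message minimax error at fixed $(\epsilon,\delta)$ through Poisson limits. We use the boundary tests and Poisson reductions found in the last two works.

On the constructive side, Takagi & Liew (2026) optimize unbiased single-message estimators in a Gaussian limiting regime. Skellam noise was used for privacy by Valovich & Aldà (2017), and Agarwal et al. (2021) showed that its Rényi guarantees approach those of Gaussian noise. These results do not identify the best protocol with a fixed number of bits under GDP.

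In this work, we prove matching bounds for that problem. Two bits force an error of order $\log^2 n$. Three bits leave room for noise in both directions, and the error becomes bounded. Our main contribution is the lower bound in this second regime. At high privacy, no randomizer or analyzer improves on distributed Skellam noise even by an additive constant. For three bits and small $\mu$, none improves on its limiting error at all.

Section 2 gives definitions, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Preliminaries

Datasets in $\{0,1\}^n$ are *neighboring* if they differ in one entry. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Logarithms are natural.

**Definition 2.1** (Dong et al., 2019). *Two laws $P,Q$ are μ-close if, for every event $E$,*

$$P(E)\le\Phi\big(\Phi^{-1}(Q(E))+\mu\big),$$

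*and the same holds with $P,Q$ exchanged. A mechanism is μ-GDP if its laws on all neighboring datasets are μ-close.*

This is equivalent to the usual definition through trade-off functions. Closeness is preserved by post-processing, by mixtures with common weights, and by limits in total variation.

**Lemma 2.2** (Balle & Wang, 2018; Dong et al., 2019). *A mechanism is μ-GDP exactly when it is $(\epsilon,\delta_\mu(\epsilon))$-DP for all $\epsilon\ge0$, where*

$$\delta_\mu(\epsilon)=\Phi(-\epsilon/\mu+\mu/2)-e^\epsilon\Phi(-\epsilon/\mu-\mu/2).$$

The function $\delta_\mu$ is positive and decreasing, and $\log\delta_\mu(\epsilon)\sim-\epsilon^2/(2\mu^2)$ as $\epsilon\to\infty$. We also use the Mills ratio bounds

$$\max(-x,0)\le(\log\Phi)'(x)\le1+\max(-x,0).\tag{1}$$

**Definition 2.3.** *An $r$-bit protocol consists of two laws $P_0,P_1$ on $\{0,\dots,r\}$ and an analyzer, all of which may depend on $n$. User $i$ independently draws $y_i\sim P_{x_i}$ and sends $y_i$ ones and $r-y_i$ zeros. After all $nr$ bits are shuffled, the view is equivalent to $S=\sum_i y_i$.*

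*The protocol is μ-GDP if $S$ is. Its error is the largest mean squared error, over all datasets, in estimating $\sum_i x_i$. We write $\mathcal E_r(n,\mu)$ for the infimum of this error over μ-GDP $r$-bit protocols.*

## 3 Main Result

### 3.1 Two Bits: A Logarithmic Barrier

> **Algorithm 1: Two-bit randomizer**
>
> **Input:** $x\in\{0,1\}$ and $\lambda\in[1,n-2]$.
>
> With probability $\lambda/n$, return $1$.
>
> With probability $1/n$, return $2-2x$.
>
> With the remaining probability, return $2x$.

**Theorem 1.** *For every fixed $\mu>0$, as $n\to\infty$,*

$$\mathcal E_2(n,\mu)=(1+o(1))\frac{\log^2n}{8\mu^2}.$$

The upper bound comes from Algorithm 1. For the lower bound, we show that an accurate randomizer is almost deterministic. If one of its two usual outputs is $0$ or $r$, the noise on a constant dataset has only one direction. This is unavoidable with two bits. It also happens for the unary encoding at every $r$.

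**Corollary 3.1.** *Fix $r\ge1$ and $\mu>0$. If the protocol $P^{\mathbb R}_{n,\lambda,r}$ analyzed by Chen & Long (2021) is μ-GDP, then its error is at least $(1-o(1))\log^2n/(2r^2\mu^2)$. This holds for any choice of $\lambda=\lambda(n)$ and any analyzer, already on Boolean inputs.*

### 3.2 Three or More Bits: The Cost of Shuffling

The next protocol keeps both usual outputs away from the endpoints. It combines distributed Skellam noise with the standard device of occasionally sending a uniform value.

> **Algorithm 2: Protocol for $r\ge3$**
>
> **Input:** $x_1,\dots,x_n\in\{0,1\}$ and $v\in(0,n)$.
>
> With probability $n^{-2}$, user $i$ draws $y_i$ uniformly from $\{0,\dots,r\}$.
>
> Otherwise $y_i=1+(r-2)x_i+\xi_i$, where $\xi_i$ is $1$ or $-1$ with probability $v/(2n)$ each, and $0$ with the remaining probability.
>
> **Return** $(S-n)/(r-2)$.

**Theorem 2.** *Fix $r\ge3$. For every fixed $\mu>0$, $\mathcal E_r(n,\mu)$ is bounded in $n$. As $\mu\to0$, both $\liminf_n\mathcal E_r(n,\mu)$ and $\limsup_n\mathcal E_r(n,\mu)$ equal*

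$$\frac1{\mu^2}+\frac1{3(r-2)^2}+o(1).$$

The constant $1/3$ is the sum of Sheppard's lattice correction $1/12$ and a term $1/4$ forced by the fourth cumulant of the distributed noise.

For three bits we can remove the remainder. The function

$$p_0(v)=e^{-v}I_0(v)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-v(1-\cos u)}\,du$$

decreases strictly from $1$ to $0$. Define $v_\mu$ by $p_0(v_\mu)=2\Phi(\mu/2)-1$.

**Theorem 3.** *For every $\mu>0$, $\limsup_n\mathcal E_3(n,\mu)\le v_\mu$. There is a constant $\mu_0>0$ such that, for every $\mu\in(0,\mu_0)$,*

$$\lim_{n\to\infty}\mathcal E_3(n,\mu)=v_\mu.$$

For example, at $\mu=1$ three bits give error below $1.41$ for all large $n$, while the best two-bit error grows as $\log^2n/8$.

## 4 Conclusion and Discussion

For a fixed number of shuffled bits, the unary randomized response protocols lose a factor of at least order $\log^2 n$ under GDP. Three bits are necessary and sufficient to remove this loss. At high privacy, the remaining cost relative to the Gaussian mechanism is $1/(3(r-2)^2)$.

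The results use the model of Definition 2.3. They do not cover public randomness, user-specific randomizers or variable message counts. Our proof gives no explicit $\mu_0$, and we do not know whether equality in Theorem 3 holds for every $\mu$.

## References

N. Agarwal, P. Kairouz, and Z. Liu. The Skellam mechanism for differentially private federated learning. *NeurIPS*, 2021.

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 1996.

B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. *ICML*, 2018.

A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. *SOSP*, 2017.

K. Chen and Q. Long. Distributed Gaussian differential privacy via shuffling. 2021.

A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

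J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. arXiv:1905.02383, 2019.

B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, R. Pagh, and A. Velingker. Pure differentially private summation from anonymous messages. arXiv:2002.01919, 2020a.

B. Ghazi, R. Kumar, P. Manurangsi, and R. Pagh. Private counting from anonymous messages: Near-optimal accuracy with vanishing communication overhead. *ICML*, 2020b. Full version: arXiv:2106.04247.

E. J. G. Pitman. The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika*, 1939.

A. Shvets. Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality. arXiv:2603.10073, 2026.

S. Takagi and S. P. Liew. Shuffling-aware optimization for private vector mean estimation. arXiv:2604.28032, 2026.

F. Valovich and F. Aldà. Computational differential privacy from lattice-based cryptography. arXiv:1710.02036, 2017.

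# Appendix

Throughout, $r$ is fixed and implicit constants may depend on it. We consider compound Poisson noise

$$X=\sum_{0<|j|\le r}jN_j,\qquad N_j\sim\mathrm{Poi}(\nu_j)\text{ independent}.$$

Its cumulants are $\kappa_i=\sum_jj^i\nu_j$. Put $m=\kappa_1$ and $v=\kappa_2$, so that $\kappa_4\ge v$ and $\kappa_i=O(v)$ for each $i$. For an integer $1\le s\le r$, define

$$Y=X-\mathbb E[X\mid X\bmod s],\qquad R=\mathbb EY^2,\qquad z_k=\Phi^{-1}(\mathbb P(X<k)).$$

The quantity $R/s^2$ is the risk of the Pitman (1939) estimator of $k$ from $sk+X$. It accounts for what a nonlinear analyzer learns from residues.

## A Reduction to Compound Poisson Noise

**Claim A.1.** *For each $i\ge2$, the $i$th cumulant of $Y$ is $\kappa_i+O(1)$, uniformly in the rates. In particular, $R=v+O(1)$.*

*Proof.* For $N\sim\mathrm{Poi}(\nu)$ and $0\le a<s$,

$$\mathbb E[e^{\theta N}\mid N\equiv a \bmod s]=\frac{\sum_{\omega^s=1}\omega^{-a}e^{\nu\omega e^\theta}}{\sum_{\omega^s=1}\omega^{-a}e^{\nu\omega}}.$$

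Uniformly on a small fixed complex disc about $0$, this is $e^{\nu(e^\theta-1)}(1+o(1))$ as $\nu\to\infty$, and it tends to $e^{a\theta}$ as $\nu\to0$. By Cauchy's estimates and continuity in $\nu$, each conditional cumulant is $\nu+O(1)$.

Condition on $\rho=(N_j\bmod s)_j$. The $N_j$ remain independent, so the conditional cumulants of $X$ are $\kappa_i+O(1)$. Since $\rho$ determines $X\bmod s$, we also have $\mathbb E[X\mid X\bmod s]=m+O(1)$. Hence

$$\mathbb E[e^{\theta Y}\mid\rho]=\exp\Big(\sum_{i\ge2}\kappa_i\theta^i/i!\Big)\chi_\rho(\theta),$$

where $\chi_\rho(0)=1$ and each Taylor coefficient of $\chi_\rho$ is uniformly bounded. Average over $\rho$ and take logarithms. □

For a protocol with error $\mathcal E$, let $a,b$ be modes of $P_0,P_1$, and put $\tau=\max\{1-P_0(a),1-P_1(b)\}$.

**Claim A.2.** *Every $r$-bit protocol satisfies $n\tau=O(\mathcal E+1)$.*

*Proof.* We may assume that $P_0$ attains the maximum and that $n\tau$ is large. Then $P_0$ has two atoms of mass at least $\tau/r$, at some distance $d\le r$. We can therefore view a user holding $0$ as tossing a fair coin between them with probability $2\tau/r$.

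Let $L=\lfloor c\sqrt{n\tau}\rfloor$ for a small constant $c$. Consider $2r$ datasets with $0,L,\dots,(2r-1)L$ ones, all among the first $2rL\le n/2$ users. These users contribute a total $B\in[0,2r^2L]$.

With probability at least $0.95$, the number $M$ of other users who toss the coin is at least $n\tau/(2r)$. Their contribution is a shift of $d\cdot\mathrm{Bin}(M,1/2)$. A unit shift changes $\mathrm{Bin}(M,1/2)$ by at most $M^{-1/2}$ in total variation. Thus, for small $c$, replacing $B$ by $B\bmod d$ changes the law of $S$ by at most $0.1$.

After this replacement, the view depends on the dataset only through a variable with at most $r$ values. It identifies a uniformly chosen dataset with probability at most $1/2$. Rounding the original estimate to the nearest candidate therefore fails with probability at least $0.4$. This gives $\mathcal E\ge0.1L^2$. □

**Claim A.3.** *Fix $\mu$, and consider μ-GDP protocols with $n\to\infty$ and $\mathcal E=O(\log^2n)$. Eventually $a\ne b$. Complement all bits if necessary so that $s=b-a>0$, and set $\nu_j=nP_0(a+j)$. Then:*

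1. *With $k\le n^{1/4}$ ones, $S-na$ is within $o(n^{-1/2})$ of $sk+X$ in total variation.*
2. *$\mathcal E\ge(1-o(1))R/s^2-o(1)$.*
3. *If $a=0$ or $b=r$, then $\mathcal E\ge(1-o(1))\log^2n/(2s^2\mu^2)$.*

*Proof.* Let $K=\lfloor n^{1/4}\rfloor$. Claim A.2 gives $\tau=O(\log^2n/n)$. The usual Poisson coupling of the users who deviate from their modes fails with probability $O(K\tau+n\tau^2)=o(K^{-2})$. This proves part 1, for any value of $b-a$.

Clip the estimate to $[0,K]$. It then has error at most $\mathcal E+o(1)$ in the model $sk+X$, $0\le k\le K$. This excludes $s=0$, where the error is at least $K^2/4$.

Averaging over $k$ gives

$$\mathcal E+o(1)\ge\frac1{K+1}\sum_y\min_c\sum_{k=0}^K\mathbb P(X=y-sk)(k-c)^2.$$

Let $J=\lfloor\sqrt K\rfloor$. For $J\le y\le sK-J$, the inner minimum is at least

$$s^{-2}\min_c\mathbb E[(X-c)^2;\ X\equiv y \bmod s,\ |X|\le J].$$

Each residue occurs at least $K-2J$ times in this range. The minimizers can be taken in $[-J,J]$. Hence the sum of the last minima over residues is at least

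$$R-4\mathbb E[X^2;|X|>J]\ge R-4\mathbb EX^4/J^2=R-o(1).$$

This proves part 2.

For part 3, complementing both inputs and bits reduces the case $b=r$ to $a=0$. Let $\lambda=\sum_j\nu_j$. On the zero dataset, $S=0$ has probability $p=(1-\lambda/n)^n$. On a neighbor it has probability at most $p\tau/(1-\tau)$. With $u=\Phi^{-1}(p)$, privacy and (1) give

$$(1-o(1))\log n\le\log\frac{\Phi(u)}{\Phi(u-\mu)}\le\mu\big(1+\mu+\max(-u,0)\big).$$

Thus $u<0$, and

$$\lambda+o(1)=-\log p\ge \frac{u^2}2\ge(1-o(1))\frac{\log^2n}{2\mu^2}.$$

Claim A.1 gives $R\ge\lambda-O(1)$. Now apply part 2. □

## B Lower Bounds for the Noise

**Claim B.1.** *Suppose $v\to\infty$, $\nu_1+\nu_{-1}\ge cv$ for a constant $c>0$, and $\kappa_3=o(v)$. For an integer $k=m+O(1)$, the gap $D=z_{k+s}-z_k$ satisfies*

$$\frac{s^2}{D^2}=v-\frac1{12}-\frac{\kappa_4}{4v}+o(1).$$

*Moreover, $R=v-o(1)$.*

*Proof.* Let $\hat p(u)=\mathbb Ee^{iuX}$. On $[-\pi,\pi]$ we have $|\hat p(u)|\le e^{-c'vu^2}$ and

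$$\log\hat p(u)=imu-\frac{vu^2}2-\frac{i\kappa_3u^3}6+\frac{\kappa_4u^4}{24}+O(v|u|^5).$$

For an integer $j$ with $x=j-m=O(1)$, Fourier inversion gives

$$\mathbb P(X=j)=\frac1{\sqrt{2\pi v}}\Big(1-\frac{x^2}{2v}+\frac{\kappa_4}{8v^2}+o(1/v)\Big),$$

$$\mathbb P(X<j)-\frac12=\frac1{2\pi}\int_{-\pi}^\pi\frac{\mathbb E\sin(u(j-\frac12-X))}{2\sin(u/2)}\,du=\frac{x-\frac12+o(1)}{\sqrt{2\pi v}}.$$

Put $\bar x=k-m+(s-1)/2$ and $\bar z=(z_k+z_{k+s})/2$. The second formula gives

$$D\sim s/\sqrt v,\qquad \bar z=(\bar x+o(1))/\sqrt v.\tag{2}$$

Compute $\mathbb P(k\le X<k+s)$ both as $\Phi(\bar z+D/2)-\Phi(\bar z-D/2)$ and by summing the first formula:

$$D\Big(1-\frac{\bar x^2}{2v}-\frac{s^2}{24v}+o(1/v)\Big)=\frac s{\sqrt v}\Big(1-\frac{\bar x^2}{2v}-\frac{s^2-1}{24v}+\frac{\kappa_4}{8v^2}+o(1/v)\Big).$$

Solving for $s^2/D^2$ proves the first assertion.

At $u=2\pi l/s$ with $0<l<s$, both $\hat p(u)$ and $\mathbb E[(X-m)e^{iuX}]=O(v|\hat p(u)|)$ tend to zero. So the residues of $X$ are asymptotically uniform, and their conditional means are $m+o(1)$. Hence $R=v-o(1)$. □

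The next claim makes no assumption on the rates. Its proof shows that privacy itself forces nearly optimal noise to have little skew.

**Claim B.2.** *Fix $s$ and let $\sigma=s/\mu$. Along any sequence with $\mu\to0$ for which $X$ and $X+s$ are μ-close,*

$$R\ge\sigma^2+\tfrac13-o(1).$$

*If also $R\le\sigma^2+1$, then $v=\sigma^2+O(1)$ and $\kappa_3=O(\sigma)$.*

*Proof.* We may assume $R\le\sigma^2+1$.

**Comparison with a Gaussian.** The map taking $X$ to $Y$ commutes with adding $s$. So $Y$ and $Y+s$ are μ-close. Let $F$ be the distribution function of $Y$, and represent $Y=h(Z)$ with $h=F^{-1}\circ\Phi$ and $Z\sim\mathcal N(0,1)$.

At $y=h(z+\mu)$ we have $F(y)\ge\Phi(z+\mu)$, so privacy gives $F(y-s)\ge\Phi(z)$. Thus $h(z+\mu)\ge h(z)+s$. The function $g(z)=h(z)/\sigma-z$ therefore satisfies

$$g(z+\mu)\ge g(z),\qquad \mathbb Eg(Z)=0,\qquad \mathbb E|g(Z)|=O(1).$$

Fix a convex polynomial $\Psi$ and let $U=Z\bmod\mu$. On each coset of $\mu\mathbb Z$, both $\Psi'$ and $g$ are nondecreasing. Their conditional covariance given $U$ is therefore nonnegative. Poisson summation gives $\mathbb E[\Psi'(Z)\mid U]=\mathbb E\Psi'(Z)+O(\mu^3)$ uniformly. By convexity,

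$$\mathbb E\Psi(Y/\sigma)-\mathbb E\Psi(Z)\ge\mathbb E[\Psi'(Z)g(Z)]\ge-O(\mu^3).\tag{3}$$

**Consequences for the cumulants.** Put $\Delta=R-\sigma^2$. Taking $\Psi(z)=z^2$ gives $\Delta\ge-o(1)$. So $\Delta=O(1)$, and Claim A.1 gives $v=\sigma^2+O(1)$.

By the same claim, the third and fourth cumulants of $Y/\sigma$ are $\kappa_3/\sigma^3$ and $\kappa_4/\sigma^4$, up to $O(\mu^3)$. Each higher cumulant is $O(\mu^3)$. Expand the finitely many moments in (3) in cumulants and multiply by $\sigma^2$. For every fixed nonnegative polynomial $\psi=\Psi''$, we obtain

$$\frac\Delta2\mathbb E\psi+\frac{\kappa_3}{6\sigma}\mathbb E\psi'+\frac{\kappa_4}{24\sigma^2}\mathbb E\psi''+\frac{\kappa_3^2}{72\sigma^4}\mathbb E\psi^{(4)}\ge-O(\mu),$$

where all functions are evaluated at $Z$. The choices $\psi(z)=(z\pm1)^2$ give $\kappa_3=O(\sigma)$.

For even $\psi$, we have $\mathbb E\psi'=0$ and $\mathbb E\psi''=\mathbb E[(Z^2-1)\psi]$. The ratio $\mathbb E[Z^2\psi]/\mathbb E\psi$ can be made arbitrarily small. Indeed, polynomials are dense in $L^2((1+z^2)\varphi(z)\,dz)$, so we can square an even polynomial approximating the indicator of a short interval about $0$. It follows that

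$$\Delta\ge\frac{\kappa_4}{12v}-o(1).\tag{4}$$

**Two cases.** Pass to a subsequence on which $(\nu_1+\nu_{-1})/v$ converges. If the limit is zero, then $\kappa_4\ge(4-o(1))v$, and (4) proves the claim. Otherwise Claim B.1 applies. Privacy gives $D\le\mu$, so

$$\Delta\ge\frac1{12}+\frac{\kappa_4}{4v}-o(1)\ge\frac13-o(1).\tag{5}$$

□

Call $X$ *Skellam* if $\nu_1=\nu_{-1}=v/2$. In this case $\mathbb P(X=0)=p_0(v)$, so $z_1-z_0=\mu$ exactly when $v=v_\mu$. Claim B.1 shows that $v_\mu=\mu^{-2}+1/3+o(1)$.

**Claim B.3.** *There is $\mu_0>0$ with the following property. If $\mu<\mu_0$, the jumps of $X$ lie in $\{-1,1,2\}$, and $X$ and $X+1$ are μ-close, then $v\ge v_\mu$.*

*Proof.* Suppose $v<v_\mu$ along a sequence with $\mu\to0$. Here $s=1$ and $R=v$. Write $t=\nu_2$ and $\kappa=\kappa_3=m+6t$.

Claim B.2 gives $\kappa=o(v)$. Since $v\le2\nu_{-1}+\kappa$, inequality (5) applies. It forces $\kappa_4/v\to1$, and $\kappa_4=v+12t$ then gives $t=o(v)$.

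We now refine Claim B.1. Take an integer $k$ with $x=k-m=O(1)$, and keep the notation $D,\bar z$. Write $\approx$ for equality up to

$$o\big((t+|\kappa x|+x^2)/v^2\big)+O(\kappa^2/v^3).$$

We have $\mathbb Ee^{iu(k-X)}=|\hat p(u)|e^{i\vartheta(u)}$, where

$$|\hat p(u)|=e^{-v(1-\cos u)+2t(1-\cos u)^2},\qquad \vartheta(u)=xu+\frac{\kappa u^3}6+O((|\kappa|+t)|u|^5).$$

Let $q=\frac1{2\pi}\int_{-\pi}^\pi|\hat p|$, and let $\langle\cdot\rangle$ denote averaging with density $|\hat p|/(2\pi q)$. Laplace's method gives

$$\log\frac q{p_0(v)}=\Big(\frac32+o(1)\Big)\frac t{v^2},\qquad \sqrt{2\pi v}\,q=1+\frac{1+o(1)}{8v},$$

$$\langle u^2\rangle=\frac1v+\frac{1+o(1)}{2v^2},\qquad \langle u^4\rangle\sim\frac3{v^2}.$$

**The mass at $k$.** Inversion gives $\mathbb P(X=k)=q\langle\cos\vartheta\rangle$. Every fixed moment norm of $\vartheta-xu$ is $O(|\kappa|v^{-3/2}+tv^{-5/2})$. Thus the fourth-order term of $\log\langle\cos\vartheta\rangle$ satisfies $\langle\vartheta^4\rangle/24-\langle\vartheta^2\rangle^2/8\approx0$, and the remainder $O(\langle\vartheta^6\rangle)$ is also negligible. Consequently,

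$$\log\frac{\mathbb P(X=k)}{p_0(v)}\approx\frac{3t}{2v^2}-\frac{x^2}{2v}-\frac{x^2}{4v^2}-\frac{\kappa x}{2v^2}.\tag{6}$$

**The midpoint.** Let $w=\frac12(\mathbb P(X<k)-\mathbb P(X>k))$. Inversion gives

$$w=q\big\langle\tfrac12\cot(u/2)\sin\vartheta\big\rangle=q\Big(x+\frac\kappa{6v}-\frac x{12v}-\frac{x^3}{6v}+\eta\Big),$$

where $\eta$ denotes an error $o((|x|+|\kappa|)/v)+O(t/v^2)$. Expanding $\Phi$ at $\bar z\pm D/2$ also gives

$$\sqrt{2\pi}\,w=\bar z\big(1-\bar z^2/6-D^2/8+O(v^{-2})\big).$$

Using (2), we find $\sqrt v\,\bar z=x+(\kappa+x)/(6v)+\eta$. Therefore

$$\frac{\bar z^2}2\approx\frac{x^2}{2v}+\frac{\kappa x+x^2}{6v^2}.\tag{7}$$

**The gap.** The identity

$$\mathbb P(X=k)=e^{-\bar z^2/2}\int_{-D/2}^{D/2}\varphi(y)\cosh(\bar zy)\,dy$$

implies

$$\log(2\Phi(D/2)-1)=\log\mathbb P(X=k)+\frac{\bar z^2}2-(1+o(1))\frac{\bar z^2D^2}{24}.$$

Together with (6) and (7), this yields

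$$\log\frac{2\Phi(D/2)-1}{p_0(v)}\approx\frac1{v^2}\Big(\frac{3t}2-\frac{\kappa x}3-\frac{x^2}8\Big).\tag{8}$$

After passing to a subsequence, one of three cases holds.

- If $t+|\kappa|\to\infty$, choose $k$ with $1\le|x|\le2$ and $\kappa x\le0$. The bracket dominates the error because $\kappa^2/v=o(|\kappa|)$.
- If $t,\kappa$ are bounded and $t\ge1/10$, choose $k$ with $|x|\le1$ and $\kappa x\le0$. The bracket is at least $1/40$.
- If $t,\kappa$ are bounded and $t<1/10$, choose $k=0$. The bracket is $\frac32t+2tm+\frac5{24}m^2\ge\frac9{10}t+\frac1{24}m^2$, and the error is $o((t+m^2)/v^2)$.

In each case the left side of (8) is eventually nonnegative. Since $D\le\mu$, we get $p_0(v)\le2\Phi(\mu/2)-1$. This contradicts $v<v_\mu$. □

## C Privacy of the Protocols

We need to know that Skellam noise is least private at its center. The argument follows normal quantiles along a heat flow, an idea from Bakry & Ledoux (1996).

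**Claim C.1.** *If $X$ is Skellam, then $X$ and $X+s$ are $D_s(v)$-close, where $D_s(v)=z_{k+s}-z_k$ at $k=-\lfloor s/2\rfloor$.*

*Proof.* The law of $X$ is a convolution of log-concave laws, so threshold tests are optimal. By convexity of the Gaussian trade-off function, it suffices to bound the gaps $z_{j+s}-z_j$. Since $z_{1-j}=-z_j$, the central gap is largest provided that

$$c_j:=z_{j+1}-2z_j+z_{j-1}<0\qquad(j\ge1).$$

We prove this for all $v\in(0,V]$, with $V$ arbitrary.

For fixed $j\ge1$ and $v\to0$, we have $z_j\sim\sqrt{2j\log(1/v)}$. Together with $z_0=-z_1$, this gives $c_j<0$ for small $v$.

Next let $j\to\infty$. Uniformly in $v\le V$, the Poisson series gives

$$L_j:=-\log\mathbb P(X\ge j)=v+\log j!+j\log(2/v)+O_V(1/j).$$

With $\ell=\log(2j/v)$, we have $L_j\sim j\ell$. Its first differences are asymptotic to $\ell$, and its second differences are $O_V(1/j)$. The function $\zeta(L)=\Phi^{-1}(1-e^{-L})$ satisfies $\zeta'\sim(2L)^{-1/2}$ and $\zeta''\sim-(2L)^{-3/2}$. Since $z_j=\zeta(L_j)$,

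$$c_j=(2L_j)^{-1/2}\Big(O_V(1/j)-(1+o(1))\frac\ell{2j}\Big)<0.$$

So if the assertion fails, there is a first $v>0$ at which some $c_j$ equals zero. At that time $\dot c_j\ge0$, where a dot denotes differentiation in $v$.

Put $d=z_{j+1}-z_j=z_j-z_{j-1}$. Both $c_{j-1}$ and $c_{j+1}$ are nonpositive, using $c_0=-c_1$ if $j=1$. Hence $z_{j\pm2}\le z_j\pm2d$. The forward equation is

$$\dot z_i=\frac{\Phi(z_{i+1})+\Phi(z_{i-1})-2\Phi(z_i)}{2\varphi(z_i)}.$$

It gives $\dot z_j=H(z_j)$ and $\dot z_{j\pm1}\le H(z_j\pm d)$, where $H(z)=-\int_0^d\sinh(zu)e^{-u^2/2}\,du$. As $z_j>0$,

$$\dot c_j\le-2\int_0^d\sinh(z_ju)(\cosh(du)-1)e^{-u^2/2}\,du<0.$$

This is a contradiction. □

**Claim C.2.** *Let $s=r-2\ge1$, and fix $v,\mu$ with $D_s(v)<\mu$. For all large $n$, Algorithm 2 is μ-GDP and has error $v/s^2+O(1/n)$.*

*Proof.* Each $y_i-1-sx_i$ has mean $O(n^{-2})$ and second moment $v/n+O(n^{-2})$. This gives the error.

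For privacy, define an ideal view by keeping the uniform messages and replacing the sum of the $\xi_i$ with independent Skellam noise of variance $v$. Conditioning on the uniform messages and their senders shows, by Claim C.1, that this view is $D_s(v)$-GDP.

Let $J=\lceil\log^3n\rceil$. In both views, the numbers of uniform messages, positive jumps and negative jumps are at most $J$, except with probability $O(1)^J/J!$. Within this range, the multinomial and Poisson probabilities have ratio $1+O(J^2/n)$. Thus the actual and ideal laws satisfy

$$|P(E)-\tilde P(E)|\le o(1)\tilde P(E)+e^{-\log^3n}\tag{9}$$

uniformly over datasets and events.

Suppose neighboring actual laws $P,Q$ give $u=\Phi^{-1}(P(E))$ and $u'=\Phi^{-1}(Q(E))$ with $u-u'>\mu$. By complementing $E$ and exchanging the laws, we may assume $u+u'\le0$. Then $|u|\le|u'|$.

The uniform messages make the protocol $(O(\log n),0)$-DP. So $u,u'$ are finite, and (1) gives

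$$\mu(|u'|-\mu)\le\log\frac{\Phi(u'+\mu)}{\Phi(u')}\le O(\log n).$$

Hence $E$ and its complement have probability at least $e^{-O(\log^2n)}$ under both laws. By (9), these four probabilities are within a factor $1+o(1)$ of their ideal values. Their normal quantiles therefore change by $o(1)$. This gives $u-u'\le D_s(v)+o(1)<\mu$, a contradiction. □

**Claim C.3.** *Fix $\mu,\gamma>0$ and set $\lambda=(1+\gamma)\log^2n/(2\mu^2)$. For all large $n$, shuffling Algorithm 1 is μ-GDP, and its unbiased affine estimator has error $(1+o(1))\lambda/4$.*

*Proof.* The variance of $S$ is $(1+o(1))\lambda$, and its mean is affine in the true sum with slope $2-o(1)$. This gives the error. Every local output has probability at least $1/n$, so the protocol is $(\log n,0)$-DP.

Condition on the option taken by the differing user, and on which other users return $2-2x$. The latter number at most $\sqrt n$, except with probability $e^{-2\lambda}$. The conditional views then coincide or, up to translation and reflection, form the ordered pair

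$$(A-B,\ A-B+2).$$

Here $A,B$ are independent binomials with success probability $\lambda/(n-1)$ and $\mathbb EA+\mathbb EB=(1-o(1))\lambda$. For either variable $N$ with mean at least $1$,

$$\frac{\mathbb P(N=j+1)}{\mathbb P(N=j)}=(1+o(1))\frac{\mathbb EN}{j+1}\qquad(0\le j\le\lambda^2+1).$$

We derive two guarantees from this ratio.

First, the variable with the larger mean lies within $\lambda^{3/4}$ of that mean, except with probability $e^{-\Omega(\sqrt\lambda)}$. In this range, a shift by two changes its mass by a factor $1+o(1)$. So the protocol is $(\epsilon_n,n^{-\Omega(1)})$-DP for some $\epsilon_n\to0$.

Second, if $\mathbb EB\ge1$, then $\mathbb P(B=j)\le\lambda^5\mathbb P(B=j+2)$ for $j\le\lambda^2$. If $\mathbb EB<1$, then $\mathbb P(A=j)\le\lambda^5\mathbb P(A=j-2)$ for $2\le j\le\lambda^2$, and $\mathbb P(A\le1)\le e^{-(1-o(1))\lambda}$. Each variable exceeds $\lambda^2$ with probability at most $e^{-2\lambda}$. So the protocol is $(5\log\lambda,e^{-(1-o(1))\lambda})$-DP.

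We now check Lemma 2.2 on four ranges.

- For $\epsilon\le\epsilon_n$, the total variation distance is $o(1)<\delta_\mu(1)$.
- For $\epsilon_n\le\epsilon\le5\log\lambda$, use $n^{-\Omega(1)}\le\delta_\mu(5\log\lambda)$.
- For $5\log\lambda\le\epsilon\le\log n$, use $e^{-(1-o(1))\lambda}\le\delta_\mu(\log n)$.
- For $\epsilon\ge\log n$, use pure DP. □

## D Proofs of the Main Results

*Proof of Theorem 1.* Claim C.3, with $\gamma$ arbitrarily small, gives the upper bound. For $r=2$, any modes $a<b$ satisfy $a=0$ or $b=2$. Since $s\le2$, part 3 of Claim A.3 gives the lower bound. □

*Proof of Corollary 3.1.* It suffices to consider subsequences with error $O(\log^2n)$. Here $P_0=\mathrm{Bin}(r,\lambda/(2n))$ with $\lambda<n$, and $P_1$ is its reflection. Claim A.2 forces $\lambda/n\to0$. So $a=0$ and $b=r$, and part 3 of Claim A.3 applies. □

*Proof of Theorem 2.* Let $s=r-2$. Claim B.1 gives $s^2/D_s(v)^2=v-1/3+o(1)$. In particular $D_s(v)\to0$, so Claim C.2 gives bounded error for every $\mu$. For any fixed $\gamma>0$ and small $\mu$, we may take $v=s^2/\mu^2+1/3+\gamma$. This proves the upper bound.

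For the lower bound, fix $\mu$ and take protocols whose errors tend to $\liminf_n\mathcal E_r(n,\mu)$. By Claims A.2 and A.3, we may pass to a subsequence on which the rates converge and the modes are constant, with

$$1\le a<b\le r-1.$$

Now set $s=b-a\le r-2$. By part 1 of Claim A.3, the limiting noise $X$ is μ-close to $X+s$. The quantity $R$ is lower semicontinuous in the rates: each residue of positive limiting probability contributes continuously, and the others contribute nonnegatively. Part 2 of Claim A.3 therefore gives

$$\liminf_n\mathcal E_r(n,\mu)\ge R/s^2.\tag{10}$$

There are finitely many choices of $s$. As $\mu\to0$, Claim B.2 bounds the right side below by $\mu^{-2}+1/(3(r-2)^2)-o(1)$. □

*Proof of Theorem 3.* For every $v>v_\mu$ we have $D_1(v)<\mu$, so Claim C.2 gives the upper bound. In (10) with $r=3$, necessarily $a=1$ and $b=2$. Thus $s=1$, $R=v$, and the jumps lie in $\{-1,1,2\}$. Claim B.3 gives $v\ge v_\mu$ whenever $\mu<\mu_0$. □
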